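# False Gene-Environment Interactions and the Negative Cost of Robustness under Kaplan–Meier Weighted Accelerated Failure Time Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust losses are usually thought to cost accuracy when errors are normal. Yet in the gene-environment (G-E) interaction study of Zhang, Chai and Ma (2020), a Kaplan–Meier weighted exponential squared loss outperformed least squares on uncontaminated simulated data. We ask whether such a reversal can be proved. For Gaussian factors and light-tailed censoring, including Weibull censoring, we find the exact leading error of weighted M-estimators. It is a nonrandom rank-one matrix, decays more slowly than any power of the sample size, and creates false interactions in a predictable pattern. The loss affects it through one explicit constant. With $N(0,\sigma^2)$ errors, the exponential squared estimator with any tuning parameter $\theta$ is closer to the truth than least squares with probability tending to one. It outperforms all symmetric convex losses of polynomial growth, at all interaction strengths, if and only if $\theta\le4\sigma^2$. For bounded factors and Weibull censoring, its advantage is unbounded. For irrelevant genes, a reversal also occurs in the root-$n$ regime.

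**Keywords:** Gene-environment interaction; Kaplan–Meier weights; Exponential squared loss; Relative efficiency.

## 1 Introduction

The accelerated failure time (AFT) model is often fitted by attaching Kaplan–Meier weights to a complete-data loss (Zhou, 1992; Stute, 1993). For G-E interaction analysis, Zhang, Chai and Ma (2020) attached them to the exponential squared loss of Wang et al. (2013), in order to resist contamination. In their simulations, this loss identified interactions better than both least squares and the $L_1$ loss even when the errors were exactly normal. They noted this without explaining it. Without censoring, least squares is efficient at normal errors, so the weights are a natural place to look for an explanation.

The relevant theory falls into two families. The first establishes asymptotic normality when the inverse censoring probability has suitable moments (Stute, 1996; Akritas, 2000). Robust weighted estimators have been studied in this framework, where robustness is described as costing a small amount of efficiency (Basu, Basu and Jones, 2006; Ghosh and Basu, 2017). It is also known that the best complete-data estimating function need not remain best after inverse probability weighting (Robins, Rotnitzky and Zhao, 1994). This does not rank the losses in common use. The second family concerns the failure of the moment conditions. Kaplan–Meier integrals can have slowly vanishing bias (Stute, 1994), the Kaplan–Meier curve can converge slowly (Chen and Lo, 1997), and weighted means can have nonnormal limits (Ma and Wang, 2020). To our knowledge, no exact comparison of regression losses is available in this second setting.

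Our goal is to determine when the cost of robustness is negative, and by how much. The answer depends on the structure of the interactions. For jointly normal data, selection on the outcome multiplies all least squares slopes by a common factor (Goldberger, 1981), so zeros are preserved. It is known that censored outcomes, when misspecified, can produce spurious interactions (Domingue et al., 2024). We show that spurious interactions arise in the leading error even when the model is correct and the weighted estimator is consistent. We identify this error exactly and obtain from it a sharp ranking of symmetric losses.

## 2 Methods

### 2.1 Data and model settings

Let $X\in\mathbb R^q$ and $Z\in\mathbb R^p$ be the E and G factors. The log event time is
$$T=\mu+\epsilon,\qquad \mu=\alpha_0+\alpha^\top X+\beta^\top Z+X^\top\Gamma Z,\qquad \Gamma=(\gamma_{jk}).$$
Let $U$ be a fixed subvector of the terms $1,X_j,Z_k,X_jZ_k$. It contains the constant and every term with a nonzero coefficient, so that $\mu=U^\top\zeta^*$. Taking all terms gives the *full model*. Taking only the relevant ones gives the *oracle model*, which a high-dimensional selection method aims to recover. Put $\Sigma=E(UU^\top)$.

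With log censoring time $C$, we observe $n$ independent copies $(y_i,\delta_i,u_i)$ of $(\min(T,C),1\{T\le C\},U)$. Write
$$\bar F(t)=P(T>t),\qquad K(t)=1/P(C>t).$$
Define $t_n$ by $n\bar F(t_n)=K(t_n)$. This is the time at which one subject is expected to remain at risk. *Weibull censoring* with shape $\eta$ means $K(t)=\exp\{e^{\eta(t-c)}\}$ for some $c$.

### 2.2 Robust estimation

With the $y_i$ in increasing order, consider
$$L_n(\zeta)=\sum_{i=1}^n\omega_i\,\ell(y_i-u_i^\top\zeta),\qquad 
\omega_i=\frac{\delta_i}{n-i+1}\prod_{j<i}\Big(\frac{n-j}{n-j+1}\Big)^{\delta_j}.$$
Throughout, a *loss* $\ell$ is even, nonconstant and nondecreasing on $[0,\infty)$. It is also required either to be convex with polynomial growth or to have a Lipschitz second derivative. Let $\psi=\ell'$, averaging the one-sided derivatives at kinks, and put $\kappa=E\{\epsilon\psi(\epsilon)\}/\sigma^2$, where $\sigma^2=\mathrm{Var}(\epsilon)$.

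This class contains least squares (LS), the $L_1$, Huber and Tukey losses, and the exponential squared loss
$$\ell_\theta(e)=\tfrac\theta2\big(1-e^{-e^2/\theta}\big),\qquad \psi_\theta(e)=e\exp(-e^2/\theta).$$

For convex $\ell$, let $\hat\zeta_\ell$ be any minimizer of $L_n$. Otherwise let it be any consistent stationary point. For $\ell_\theta$, the global minimizer qualifies (Lemma 2 in the Appendix).

Zhang, Chai and Ma add a sparse group minimax concave penalty with tuning parameters $\lambda_1,\lambda_2$. We use only that, in a fixed dimension, this penalty has Lipschitz constant $O(\lambda_1+\lambda_2)$ and supremum $O(\lambda_1^2+\lambda_2^2)$.

### 2.3 Error properties

We use the following conditions.

**C1.** $(X,Z)$, $\epsilon$ and $C$ are independent, and $\epsilon\sim N(0,\sigma^2)$. The vector $U$ has all moments, and $\Sigma$ is nonsingular. $C$ is real-valued, and $K$ is finite and continuous on $\mathbb R$.

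**C2.** $X$ and $Z$ are independent centered Gaussian vectors with nonsingular covariances $\Sigma_X$ and $\Sigma_Z$.

**C3.** The largest singular value $\nu$ of $\Sigma_X^{1/2}\Gamma\Sigma_Z^{1/2}$ is positive and simple.

**C4.** $K(t+h)/K(t)\to\infty$ as $t\to\infty$, for every $h>0$.

These are modeled on the uncontaminated continuous scenario of Zhang, Chai and Ma. C4 holds for Weibull, gamma and lognormal censoring times. It restricts only the tail, so the censoring rate can be arbitrarily small.

Under C3, let $\Sigma_X^{1/2}a$ and $\Sigma_Z^{1/2}b$ be the leading unit singular vectors. Thus $\Gamma\Sigma_Zb=\nu a$ and $\Gamma^\top\Sigma_Xa=\nu b$. Define
$$d=\Sigma^{-1}E\{U(a^\top X)(b^\top Z)\}.$$
We have $d\ne0$, because $\zeta^{*\top}\Sigma d=\nu$. In the full model, the interaction block of $d$ is $ab^\top$ and its other entries are zero.

**Theorem 1.** *Suppose that C1–C4 hold, and let $r_n=\sigma^2t_n\bar F(t_n)/\nu^2$. For every loss,*
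$$\frac{\hat\zeta_\ell-\zeta^*}{r_n}\ \xrightarrow{p}\ -R(\ell)\,d,\qquad 
R(\ell)=\frac{\nu\,E\psi(\epsilon+\sigma^2/\nu)}{E\{\epsilon\psi(\epsilon)\}}>0 .$$
*The same limit holds for every consistent local minimizer of the penalized objective if $\lambda_1+\lambda_2=o(r_n)$. Moreover, $r_n=n^{-o(1)}$. Under Weibull censoring, $r_n=(\log n)^{-1/(\eta\nu)+o(1)}$.*

The mechanism is as follows. The weights cannot represent events later than about $t_n$. Subjects who survive that long typically have a large value of $(a^\top X)(b^\top Z)$, so this component of $\Gamma$ is underestimated. The component is usually less sparse than $\Gamma$.

**Corollary 1.** *Under C1–C4, fit the full model and suppose that all $\gamma_{jk}\ge0$. In each case below, $(\hat\gamma_{jk}-\gamma_{jk})/r_n$ has a strictly negative limit for $(j,k)\in\mathcal E\times\mathcal G$, and has limit zero otherwise.*

*(a) $\Sigma_X$ and $\Sigma_Z$ are identity matrices. Here $\mathcal E$ and $\mathcal G$ are the two vertex sets of the connected component that carries $\nu$ in the bipartite graph $\{(j,k):\gamma_{jk}>0\}$.*

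*(b) $\Sigma_X$ and $\Sigma_Z$ have positive entries. Here $\mathcal E$ and $\mathcal G$ index the nonzero rows and columns of $\Gamma$.*

Thus every absent interaction in $\mathcal E\times\mathcal G$ is estimated as negative, at a size exceeding every $n^{-c}$ with $c>0$. A penalty with $\lambda_1=\lambda_2=n^{-1/4}$ does not remove it. In particular, the root-$n$ conclusion of Theorem 1 of Zhang, Chai and Ma does not hold in this design. That theorem assumes a sub-Gaussian weighted score at scale $n^{-1/2}$, whereas the score here has exact order $r_n$.

### 2.4 Efficiency properties

We can now compare losses.

**Theorem 2.** *Suppose that C1–C4 hold, and let $\tau=\sigma/\nu$. Then*
$$\frac{\|\hat\zeta_\ell-\zeta^*\|}{\|\hat\zeta_{\rm LS}-\zeta^*\|}\ \xrightarrow{p}\ R(\ell),$$
*and the following statements hold.*

*(a) For every $\theta>0$, $\ R(\ell_\theta)=\exp\{-\tau^2\sigma^2/(\theta+2\sigma^2)\}<1$.*

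*(b) The $L_1$ loss minimizes $R$ among convex losses, with value $\int_0^1e^{-\tau^2x^2/2}dx$.*

*(c) $R(\ell_\theta)<R(\ell)$ for all convex losses $\ell$ and all $\nu>0$ if and only if $\theta\le4\sigma^2$.*

*(d) Every loss satisfies $R(\ell)>e^{-\tau^2/2}=\lim_{\theta\downarrow0}R(\ell_\theta)$.*

This comparison holds on the same dataset with probability tending to one, in both the full and oracle models. By (d), every fixed loss is outperformed by some exponential squared loss.

The gain in sample size is polynomial. Under Weibull censoring, $r_{\lceil n^\rho\rceil}/r_n\to\rho^{-1/(\eta\nu)}$. Hence least squares matches the error that $\ell_\theta$ attains with $n$ subjects when it is given $n^\rho$ subjects, where
$$\rho=R(\ell_\theta)^{-\eta\nu}>1. \tag{1}$$

For bounded factors, such as SNPs and categorical exposures, the loss changes the rate itself. The same is true for Gaussian factors without interactions. Put $\sigma_\theta^2=\sigma^2\theta/(\theta+2\sigma^2)$.

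**Theorem 3.** *Suppose that C1 holds with Weibull censoring, and that either*

*(i) $U$ is bounded, in which case put $v=0$; or*

*(ii) C2 holds and $\Gamma=0$, in which case put $v=\mathrm{Var}(\mu)$.*

*Let $\sigma_\ell=\sigma$ for a convex loss and $\sigma_\ell=\sigma_\theta$ for $\ell=\ell_\theta$. For these losses,*
$$\frac{\log\|\hat\zeta_\ell-\zeta^*\|}{(\log\log n)^2}\ \xrightarrow{p}\ -\frac1{2\eta^2(v+\sigma_\ell^2)} .$$
*In case (ii), suppose also that $\alpha\beta^\top\ne0$ and the full model is fitted by LS or $\ell_\theta$. Then $\hat\Gamma/\|\hat\zeta_\ell-\zeta^*\|\xrightarrow{p}-\alpha\beta^\top/(\|\alpha\|\|\beta\|)$.*

Since $\sigma_\theta<\sigma$, the error of any exponential squared loss is negligible relative to that of any convex loss. The last statement shows that false interactions dominate the error even when the truth is additive.

The reversal also occurs when the censoring tail is heavy enough for root-$n$ asymptotics.

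**Theorem 4.** *Suppose that C1 holds, $K$ is convex, and $E\{(1+\epsilon^2)\|U\|^2K(T)\}<\infty$. Let $Z_k$ have no main or interaction effect and be independent of $X$ and the other genes. Suppose that $U$ contains $X$ and $W_k=Z_k(1,X^\top)^\top$.*

*Then, for LS and $\ell_\theta$, $\sqrt n$ times the estimated coefficient of $W_k$ converges in law to $N(0,\Omega_{\rm LS})$ and $N(0,\Omega_\theta)$, respectively. Let $V$ be the block of $\Sigma^{-1}U$ corresponding to $W_k$, and let $\Delta$ be the largest number such that*
$$\sigma^2E\{K(\mu)VV^\top\}\preceq(1-\Delta)\,E\{\epsilon^2K(T)VV^\top\}.$$
*Then $\Delta>0$ and, with $x=\sigma^2/\theta$,*
$$\Omega_\theta\preceq\exp\Big\{-\frac{2x(\Delta-3x)}{1+4x}\Big\}\,\Omega_{\rm LS}.$$
*In particular, $\Omega_\theta\prec\Omega_{\rm LS}$ for every $\theta>3\sigma^2/\Delta$.*

The function $K$ is convex whenever $P(C>t)$ is log-concave. Both conditions on $K$ hold, for example, for bounded factors and log-logistic censoring. All proofs are given in the Appendix.

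## 3 Numerical illustration

Table 1 evaluates the limits in Theorem 2. Its last column gives the classical ratio of asymptotic standard errors without censoring. For $\ell_\theta$, that ratio is $(1+2x)^{3/2}(1+4x)^{-3/4}$ with $x=\sigma^2/\theta$.

**Table 1.** Limiting error relative to least squares at normal errors.

| Loss | $\tau=0.5$ | $\tau=1$ | $\tau=2$ | $\tau=3$ | No censoring |
|---|---|---|---|---|---|
| $L_1$ | 0.960 | 0.856 | 0.598 | 0.417 | 1.253 |
| $\ell_\theta$, $\theta=4\sigma^2$ | 0.959 | 0.846 | 0.513 | 0.223 | 1.092 |
| $\ell_\theta$, $\theta=\sigma^2$ | 0.920 | 0.717 | 0.264 | 0.050 | 1.554 |

The gain is largest when the interactions are weak relative to the noise.

For a concrete example, take independent standard normal factors, $\sigma=1$, exponential censoring, and
$$\Gamma=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\text{so that}\qquad \nu\approx1.618,\quad ab^\top\approx\begin{pmatrix}0.447&0.724\\0.276&0.447\end{pmatrix}.$$
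In the full model, the absent interaction is estimated as about $-0.276R(\ell)r_n$, and $r_n$ decays roughly as $(\log n)^{-0.618}$. With $\theta=2$, we get $R(\ell_\theta)\approx0.909$, and (1) gives $\rho\approx1.17$.

## 4 Discussion

Kaplan–Meier weights give the long survivors too little mass when the censoring tail is light, and highly variable mass when it is heavier. These subjects tend to have large positive errors. A loss that discounts large residuals can therefore help even when no observation is contaminated. For Gaussian G-E designs, the size of the gain depends only on $\theta/\sigma^2$ and $\sigma/\nu$. Since the leading error is nonrandom, the same false interactions recur in independent samples. Stability across samples is therefore not enough to validate an interaction.

The results have several limits. The fitted dimension and the loss are fixed, and only symmetric losses are compared. Theorem 2 does not rank losses on coordinates where $d$ vanishes. Because $t_n$ grows slowly, the limits may be inaccurate at moderate $n$, and we do not claim that they account for the size of the gains that Zhang, Chai and Ma observed at $n=300$. Finally, the slow rates are properties of the weighted estimators. They are not lower bounds for likelihood or rank methods.

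## References

Akritas, M. G. (2000). The central limit theorem under censoring. *Bernoulli*, 6, 1109–1120.

Basu, S., Basu, A. and Jones, M. C. (2006). Robust and efficient parametric estimation for censored survival data. *Ann. Inst. Statist. Math.*, 58, 341–355.

Breiman, L. (1965). On some limit theorems similar to the arc-sin law. *Theory Probab. Appl.*, 10, 323–331.

Chen, K. and Lo, S.-H. (1997). On the rate of uniform convergence of the product-limit estimator: strong and weak laws. *Ann. Statist.*, 25, 1050–1087.

Domingue, B. W., Kanopka, K., Trejo, S., Rhemtulla, M. and Tucker-Drob, E. M. (2024). Ubiquitous bias and false discovery due to model misspecification in analysis of statistical interactions. *Psychol. Methods*, 29.

Ghosh, A. and Basu, A. (2017). Robust and efficient parameter estimation based on censored data with stochastic covariates. *Statistics*, 51, 801–823.

Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.*, 11, 49–58.

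Goldberger, A. S. (1981). Linear regression after selection. *J. Econometrics*, 15, 357–366.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *J. Amer. Statist. Assoc.*, 115, 1851–1860.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.*, 89, 846–866.

Stute, W. (1993). Consistent estimation under random censorship when covariables are present. *J. Multivariate Anal.*, 45, 89–103.

Stute, W. (1994). The bias of Kaplan–Meier integrals. *Scand. J. Statist.*, 21, 475–484.

Stute, W. (1996). Distributional convergence under random censorship when covariables are present. *Scand. J. Statist.*, 23, 461–471.

Wang, X., Jiang, Y., Huang, M. and Zhang, H. (2013). Robust variable selection with exponential squared loss. *J. Amer. Statist. Assoc.*, 108, 632–643.

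Zhang, Q., Chai, H. and Ma, S. (2020). Robust identification of gene-environment interactions under high-dimensional accelerated failure time models. arXiv preprint.

Zhou, M. (1992). M-estimation in censored linear models. *Biometrika*, 79, 837–841.

Zolotarev, V. M. (1961). Concerning a certain probability problem. *Theory Probab. Appl.*, 6, 201–204.

## Appendix

C1 is assumed throughout. For $\varphi=\varphi(T,U)$, write $P_n\varphi=\sum_i\omega_i\varphi(y_i,u_i)$. Put $D_n=P_n\{\psi(\epsilon)U\}$. The letter $M$ denotes a finite positive constant that may change between appearances, $F=1-\bar F$, and $g_\sigma$ is the $N(0,\sigma^2)$ density.

We use two standard facts about the reciprocal $\hat K$ of the Kaplan–Meier estimator of $P(C>t)$:
$$\omega_i=\delta_i\hat K(y_i-)/n,\qquad \sup_{s\le t}|\hat K(s-)-K(s)|\xrightarrow{p}0\quad\text{for fixed }t. \tag{2}$$

### Preliminary lemmas

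Part (a) below is the familiar downward bias of Kaplan–Meier integrals (see Stute, 1994). The proof of (b) builds on the martingale method of Gill (1983) and Akritas (2000).

**Lemma 1.** *(a) If $\varphi\ge0$, then $EP_n\varphi\le E\varphi$.*

*(b) If $E\{\varphi^2K(T)\}<\infty$, then $E(P_n\varphi-E\varphi)^2\le6E\{\varphi^2K(T)\}/n$.*

*(c) If $E|\varphi|<\infty$, then $P_n\varphi\xrightarrow{p}E\varphi$.*

*Proof.* Let $Y(t)=\#\{i:y_i\ge t\}$, and let $\hat S$ be the Kaplan–Meier estimator of $\bar F$. Then $\omega_i=\delta_i\hat S(y_i-)/Y(y_i)$. Use the filtration that reveals $u_i$ only when subject $i$ fails. Failures with marks in $du$ have compensator $Y(t)P(T\in dt,U\in du)/\bar F(t)$, and censorings have compensator $Y\,dK/K$. All processes are stopped at $y^*=\max_iy_i$.

A failure multiplies $\hat S$ by $1-1/Y$, so $\hat S/\bar F$ is a nonnegative local martingale. Hence $E\{\hat S(t-);Y(t)>0\}\le\bar F(t)$. Taking the compensator of $P_n\varphi$ gives (a).

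For (b), define
$$B(t)=\frac{\hat S(t)^2}{\{Y(t+)+1\}\bar F(t)K(t)}.$$
A failure multiplies $B$ by $(1-1/Y)(1-1/Y^2)\le1-1/Y$. A censoring multiplies it by $1+1/Y$. Between jumps, $dB/B=dF/\bar F-dK/K$. The total drift is nonpositive, so $B$ is a nonnegative supermartingale starting at $1/(n+1)$. Therefore
$$E\Big\{\frac{\hat S(t-)^2}{Y(t)};Y(t)>0\Big\}\le\frac{2\bar F(t)K(t)}n,\qquad 
E\frac{\hat S(y^*)^2}{\bar F(y^*)K(y^*)}\le\frac1n. \tag{3}$$

By truncation and Fatou's lemma, we may assume that $\varphi$ is bounded and vanishes for large $T$. Put $m(t)=E(\varphi\mid T>t)$ and $m_0(t)=E(\varphi\mid T=t)$, so that $dm=(m-m_0)dF/\bar F$. The process
$$A(t)=\sum_{y_i\le t}\omega_i\varphi(y_i,u_i)+\hat S(t)m(t)-E\varphi$$
starts at zero and has jumps $\omega_i\{\varphi(y_i,u_i)-m(y_i)\}$. Its continuous part $\hat S\,dm$ is minus the compensator of these jumps. It is thus a bounded martingale, and (3) gives
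$$EA(y^*)^2\le\frac2nE[\{\varphi-m(T)\}^2K(T)].$$
Since $d(\bar Fm^2)=(m^2-2mm_0)dF$, integration by parts gives
$$E[\{\varphi-m(T)\}^2K(T)]-E\{\varphi^2K(T)\}=-(E\varphi)^2-\int\bar Fm^2\,dK\le0.$$
Also $m(t)^2\le E\{\varphi^2K(T)\}/\{\bar F(t)K(t)\}$, so (3) gives $E\{\hat S(y^*)m(y^*)\}^2\le E\{\varphi^2K(T)\}/n$. Now (b) follows from
$$P_n\varphi-E\varphi=A(y^*)-\hat S(y^*)m(y^*)$$
and $(\sqrt2+1)^2<6$. Part (c) follows from (a) and (b) by truncation. ∎

**Lemma 2.** *(a) Suppose that $s_n\to0$, $\liminf\sqrt n\,s_n>0$ and $D_n=O_p(s_n)$. Let $L_n$ have a gradient or subgradient of size $o_p(s_n)$ at $\hat\zeta$. If $\ell$ is not convex, suppose also that $\hat\zeta$ is consistent. Then*
$$\hat\zeta-\zeta^*=(\kappa\Sigma)^{-1}D_n+o_p(s_n).$$

*(b) For $\ell_\theta$, global minimizers of $L_n$ exist with probability tending to one and are consistent. This remains true after adding a continuous penalty that tends to zero uniformly.*

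*Proof.* (a) Note that $\kappa>0$ for every loss. If $\psi'$ is Lipschitz, Taylor's formula shows that the gradient at $\hat\zeta$ is
$$-D_n+\big[P_n\{\psi'(\epsilon)UU^\top\}+O(\|\hat\zeta-\zeta^*\|)P_n\|U\|^3\big](\hat\zeta-\zeta^*).$$
The bracket tends to $\kappa\Sigma$ by Lemma 1(c), which proves the claim.

Now let $\ell$ be convex. Fix $h$, and put $x=U^\top h$ and
$$\varphi_n=s_n^{-2}\{\ell(\epsilon-s_nx)-\ell(\epsilon)+s_nx\psi(\epsilon)\}.$$
The function $z\mapsto E\ell(\epsilon-z)$ is smooth and even, has second derivative $\kappa$ at zero, and has derivatives of polynomial growth. Hence $E\varphi_n\to\kappa h^\top\Sigma h/2$. Convexity gives
$$0\le\varphi_n\le s_n^{-1}|x|\,|\psi(\epsilon-s_nx)-\psi(\epsilon)|. \tag{4}$$
By dominated convergence, $E\varphi_n^2=o(s_n^{-2})=o(n)$. Lemma 1(b) then gives $(P_n-E)(\varphi_n1\{T\le t\})\xrightarrow{p}0$ for fixed $t$.

For $s_n\le1$, (4) and Fubini's theorem also give
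$$E(\varphi_n1\{T>t\}\mid U)\le2x^2\int_{z\ge t-\mu-|x|}\ \sup_{|e-z|\le|x|}g_\sigma(e)\,d\psi(z).$$
The right side does not depend on $n$, is bounded by a polynomial in $|x|$, and tends to zero as $t\to\infty$. Together with Lemma 1(a), this proves $P_n\varphi_n\xrightarrow{p}\kappa h^\top\Sigma h/2$. Thus, for each $h$,
$$s_n^{-2}\{L_n(\zeta^*+s_nh)-L_n(\zeta^*)\}=\tfrac12\kappa h^\top\Sigma h-h^\top D_n/s_n+o_p(1).$$
The vector $(\hat\zeta-\zeta^*)/s_n$ minimizes the left side plus a linear function with slope $o_p(1)$.

The Basic Corollary of Hjort and Pollard (1993) now gives the claim. It states that if convex random functions equal $h^\top Hh/2-h^\top\xi_n+o_p(1)$ for each $h$, with $H\succ0$ and $\xi_n=O_p(1)$, then their minimizers equal $H^{-1}\xi_n+o_p(1)$.

(b) Let $f_\zeta=\exp\{-(T-U^\top\zeta)^2/\theta\}$. These functions are mixtures of indicators of slabs, and slabs form a VC class. By (2) and the Glivenko–Cantelli theorem, $(P_n-E)(f_\zeta1\{T\le t\})\xrightarrow{p}0$ uniformly in $\zeta$. By Lemma 1(a), the weights beyond $t$ have expected total at most $\bar F(t)$. Hence $\sup_\zeta|P_nf_\zeta-Ef_\zeta|\xrightarrow{p}0$. Finally,
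$$Ef_\zeta=\frac{\sigma_\theta}\sigma E\exp\Big[-\frac{\{U^\top(\zeta-\zeta^*)\}^2}{\theta+2\sigma^2}\Big]$$
is continuous and strictly decreasing along rays from $\zeta^*$. Its maximum is therefore well separated, which proves (b). ∎

**Lemma 3.** *Let $\varphi=\psi(\epsilon)U$ and $h>0$. Outside an event of probability at most $K(t_n)/K(t_n+h)$, the quantity $\|D_n+E(\varphi;T>t_n)\|$ is bounded by a nonnegative variable whose expectation is at most*
$$2E(\|\varphi\|;|T-t_n|\le h)+\big[6E\{\|\varphi\|^2K(T);T\le t_n-h\}/n\big]^{1/2}. \tag{5}$$

*Proof.* The probability that some $y_i$ exceeds $t_n+h$ is at most $n\bar F(t_n)/K(t_n+h)=K(t_n)/K(t_n+h)$. Since $E\varphi=0$, we have $-E(\varphi;T>t_n)=E(\varphi;T\le t_n)$. Split this expectation and $D_n$ at $t_n-h$. Apply Lemma 1(b) to each coordinate below that point, and Lemma 1(a) on $|T-t_n|\le h$. ∎

### Proof for Theorem 1

We first find the contribution of large event times to the score, and then show that it is the leading error.

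**Step 1.** Put $\xi=(a^\top X+b^\top Z)/\sqrt2$, and complete it to a standard Gaussian coordinate system $(\xi,\xi_\perp)$ for $(X,Z)$. Let $\nu_2<\nu$ be the second singular value, or zero if there is none. The singular value decomposition and completion of a square give
$$\mu=\chi+Q,\qquad \chi=\tfrac\nu2(\xi+c_0)^2.$$
Here $c_0$ is a constant, and $Q$ is a quadratic polynomial in $\xi_\perp$ whose quadratic part is at most $\nu_2\|\xi_\perp\|^2/2$.

The coefficients of $\xi$ in $X$ and $Z$ are $\Sigma_Xa/\sqrt2$ and $\Sigma_Zb/\sqrt2$. The entry of $\Sigma d$ for the term $X_jZ_k$ is $(\Sigma_Xa)_j(\Sigma_Zb)_k$, and its other entries vanish. Hence
$$\|U-\chi\Sigma d/\nu\|\le M(1+\chi^{1/2})(1+\|\xi_\perp\|^2). \tag{6}$$

**Step 2.** We use the classical conditioning argument for the tail of a sum (Zolotarev, 1961; Breiman, 1965). Let $\pi(t)=P(\chi>t)$. By Mills' ratio, the hazard rate of $\chi$ tends to $1/\nu$. Fix $c_1\in(1/\nu,1/\nu_2)$. The hazard rate eventually lies between $1/(2\nu)$ and $c_1$. It follows that, for $j\in\{0,\frac12,1,2\}$ and each real $x$,
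$$\frac{E(\chi^j;\chi>t-x)}{t^j\pi(t)}\to e^{x/\nu},$$
and that this ratio is at most $M(1+e^{c_1x})$ for all $x$ and all $t\ge1$.

Take $x=Q+\epsilon$ and condition on $(\xi_\perp,\epsilon)$. Since $c_1\nu_2<1$, the bound remains integrable after multiplication by any polynomial in these variables. Dominated convergence gives $\bar F(t)\sim\pi(t)Ee^{(Q+\epsilon)/\nu}$. In particular,
$$\bar F(t+h)/\bar F(t)\to e^{-h/\nu}\ \text{ locally uniformly in }h,\qquad \log\bar F(t)\sim-t/\nu. \tag{7}$$
Tilting $N(0,\sigma^2)$ by $e^{\epsilon/\nu}$ shifts its mean by $\sigma^2/\nu$. The same argument and (6) therefore give, for $\varphi=\psi(\epsilon)U$,
$$\frac{E(\varphi;T>t)}{t\bar F(t)}\to E\psi(\epsilon+\sigma^2/\nu)\,\frac{\Sigma d}\nu, \tag{8}$$
$$\frac{E(\|\varphi\|;T>t)}{t\bar F(t)}\to M_1<\infty,\qquad E(\|\varphi\|^2;T>t)=O\{t^2\bar F(t)\}. \tag{9}$$

**Step 3.** Let $H(t)=t^2\bar F(t)K(t)$. By C4 and (7), $H(t+1)/H(t)\to\infty$. By (7) and (9), $E\{\|\varphi\|^2K(T);t-1<T\le t\}\le MH(t)$ for large $t$. Summing a geometric series gives
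$$E\{\|\varphi\|^2K(T);T\le t\}=O\{H(t)\}.$$

Fix $h>0$. Since $1/n=\bar F(t_n)/K(t_n)$, the square of the second term in (5) is
$$O\{r_n^2K(t_n-h)/K(t_n)\}=o(r_n^2).$$
By (7) and (9), the first term is at most $\{M\sinh(h/\nu)+o(1)\}r_n$. The exceptional probability in Lemma 3 tends to zero by C4. Apply Markov's inequality, let $n\to\infty$, and then let $h\downarrow0$. Using (8), we obtain
$$D_n=-E(\varphi;T>t_n)+o_p(r_n)=-r_n\kappa R(\ell)\Sigma d+o_p(r_n). \tag{10}$$

**Step 4.** C4 implies $\log K(t)/t\to\infty$. Since $K(t_n)\le n$ and $t_n\to\infty$, we get $t_n=o(\log n)$. By (7), $r_n\to0$ and $r_n=n^{-o(1)}$. Lemma 2(a) and (10) now give the stated limit. Positivity of $R(\ell)$ follows from (11) below.

At a local minimizer of the penalized objective, $L_n$ has a gradient or subgradient whose norm is at most the Lipschitz constant of the penalty. This constant is $o(r_n)$, so Lemma 2(a) applies again.

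Under Weibull censoring, $e^{\eta(t_n-c)}-\log\bar F(t_n)=\log n$, so that
$$t_n=c+\eta^{-1}\log\log n+o(1).$$
With (7), this gives the stated rate and the limit used in (1). ∎

### Proof for Corollary 1

It suffices to find the signs of the entries of $ab^\top$. The vector $a$ vanishes on the zero rows of $\Gamma$. It is an eigenvector of $\Gamma\Sigma_Z\Gamma^\top\Sigma_X$ for the simple largest eigenvalue $\nu^2$. Restrict this matrix to the indices of the nonzero rows of $\Gamma$.

In case (a), the restriction is block diagonal, with one irreducible nonnegative block for each connected component. In case (b), all its entries are positive. By the Perron–Frobenius theorem, $a$ can be taken positive on $\mathcal E$ and zero elsewhere. Then $b=\Gamma^\top\Sigma_Xa/\nu$ is positive on $\mathcal G$ and zero elsewhere. ∎

### Proof for Theorem 2

For least squares, $R=1$, so the limit follows from Theorem 1. Exponential tilting and the oddness of $\psi$ give
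$$R(\ell)=e^{-\tau^2/2}\,\frac{E\{\psi(\epsilon)\,\nu\sinh(\epsilon/\nu)\}}{E\{\psi(\epsilon)\,\epsilon\}}. \tag{11}$$

(a) The function $\exp(-e^2/\theta)g_\sigma(e)$ is proportional to $g_{\sigma_\theta}(e)$. For $\psi_\theta$, the fraction in (11) therefore equals $\exp\{\sigma_\theta^2/(2\nu^2)\}$. Now use $\sigma^2-\sigma_\theta^2=2\sigma^4/(\theta+2\sigma^2)$.

(b) Let $E_+$ denote expectation under the density proportional to $e\,g_\sigma(e)$ on $(0,\infty)$. Put $w(e)=\nu\sinh(e/\nu)/e$. The fraction in (11) is $E_+(\psi w)/E_+\psi$. For convex $\ell$, both $\psi$ and $w$ are nondecreasing. By Chebyshev's association inequality, the fraction is at least $E_+w$, which is its value for the $L_1$ loss. For that loss,
$$R=\frac{\nu P(|\epsilon|\le\sigma\tau)}{E|\epsilon|}=\int_0^1e^{-\tau^2x^2/2}dx.$$

(c) By Jensen's inequality, this integral strictly exceeds $e^{-\tau^2/6}$. If $\theta\le4\sigma^2$, then $R(\ell_\theta)\le e^{-\tau^2/6}$ by (a). Conversely, as $\tau\to0$, the integral is $1-\tau^2/6+O(\tau^4)$, whereas
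$$R(\ell_\theta)=1-\frac{\sigma^2}{\theta+2\sigma^2}\tau^2+O(\tau^4).$$
If $\theta>4\sigma^2$, the $L_1$ loss has the smaller value for small $\tau$.

(d) This follows from $w>1$, from $\psi\ge0$ on $(0,\infty)$, and from (a). ∎

### Proof for Theorem 3

**Step 1.** Put $f(t)=Eg_{\sigma_\ell}(t-\mu)$ and $\varphi=\psi(\epsilon)U$. In case (i), $f$ is a normal mixture with bounded means. In case (ii), it is a normal density. In both cases, for large $t$,
$$|(\log f)'(t)|\le Mt,\qquad \log f(t)\sim-\frac{t^2}{2(v+\sigma_\ell^2)}. \tag{12}$$
We also have, for large $t$,
$$E\{\psi(\epsilon);T\in dt\}\ge M^{-1}f(t)\,dt,\qquad E(\|\varphi\|;T\in dt)\le t^Mf(t)\,dt. \tag{13}$$

To see this for convex $\ell$, note that $f$ is the density of $T$, and condition on $T=t$. In case (i), $\epsilon=t+O(1)$. In case (ii), $(X,Z,\epsilon)$ is conditionally Gaussian with fixed covariance and mean affine in $t$, and the mean of $\epsilon$ tends to $+\infty$. Since $\psi$ is nondecreasing, eventually positive and of polynomial growth, (13) follows.

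For $\ell_\theta$, absorb $\exp(-\epsilon^2/\theta)$ into the error density. Up to the factor $\sigma_\theta/\sigma$, this reduces (13) to least squares with error variance $\sigma_\theta^2$.

Put $s_n=\|E(\varphi;T>t_n)\|$. Using the intercept coordinate and the interval $(t_n,t_n+1/t_n)$ for the lower bound, we get
$$\frac{f(t_n)}{Mt_n}\le s_n\le\int_{t_n}^\infty t^Mf(t)\,dt.$$
Hence $\log s_n\sim-t_n^2/\{2(v+\sigma_\ell^2)\}$. Since $-\log\bar F(t)=O(t^2)$, we again have $t_n=c+\eta^{-1}\log\log n+o(1)$. In particular, $\sqrt n\,s_n\to\infty$.

**Step 2.** Apply Lemma 3 with $h=e^{-\eta t_n/2}$. Both $K(t_n)/K(t_n+h)$ and $K(t_n-h)/K(t_n)$ are at most $\exp(-e^{\eta t_n/2}/M)$, which is $o(s_n^2)$. Since $K(t_n)\le n$, the second term in (5) is $o(s_n)$. By (12) and (13), the first term is at most $Mht_n^Mf(t_n)=o(s_n)$. Lemma 2(a) gives
$$\hat\zeta_\ell-\zeta^*=-(\kappa\Sigma)^{-1}E(\varphi;T>t_n)+o_p(s_n),$$
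which proves the rate.

**Step 3.** For LS and $\ell_\theta$, $E\{\psi(\epsilon);\epsilon>x\}$ is a positive constant times $g_{\sigma_\ell}(x)$. In case (ii) with the full model, Gaussian integration by parts gives
$$\Sigma^{-1}E\{Ug_{\sigma_\ell}(t-\mu)\}=\big(f(t),\,-f'(t)\alpha,\,-f'(t)\beta,\,f''(t)\alpha\beta^\top\big).$$
As $t\to\infty$, $f''(t)$ is positive and $f(t)+|f'(t)|=o\{f''(t)\}$. The last assertion follows. ∎

### Proof for Theorem 4

**Step 1.** The residual of $W_k$ after linear projection on the other coordinates of $U$ is $\tilde W=(Z_k-EZ_k)(1,X^\top)^\top$. Therefore $V=(E\tilde W\tilde W^\top)^{-1}\tilde W$. It has mean zero given $X$, the other genes, $\epsilon$ and $C$.

By Lemmas 1(b) and 2(a), $\sqrt n$ times the estimated coefficient equals $\kappa^{-1}\sqrt nP_n\{\psi(\epsilon)V\}+o_p(1)$. Compare $\sqrt nP_n\{\psi(\epsilon)V\}$ with
$$n^{-1/2}\sum_i\delta_iK(y_i)\psi(\epsilon_i)V_i.$$
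Condition on everything except the values of gene $k$. The difference between the terms with $y_i\le t$ is then a sum of independent centered vectors, and by (2) its conditional second moment is $o_p(1)$.

In each of the two sums, the part with $y_i>t$ has second moment at most $6E\{\psi(\epsilon)^2\|V\|^2K(T);T>t\}$. This follows from Lemma 1(b) for the first sum and from independence for the second. The bound vanishes as $t\to\infty$. The ordinary central limit theorem now gives the normal limit, with
$$\Omega=\kappa^{-2}E\{\psi(\epsilon)^2K(T)VV^\top\}.$$

**Step 2.** Fix $h\ne0$, and put
$$w(e)=\tfrac12E\big[(h^\top V)^2\{K(\mu+e)+K(\mu-e)\}\big].$$
This function is finite by the moment condition. It is also even, convex and unbounded. Hence
$$h^\top\Omega_{\rm LS}h=E\{\epsilon^2w(\epsilon)\}>\sigma^2w(0),$$
and compactness of the unit sphere gives $\Delta>0$.

Let $s=(1+4x)^{-1/2}$. For $\psi_\theta$ we have $\kappa=(1+2x)^{-3/2}$, and rescaling the normal density gives
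$$h^\top\Omega_\theta h=(1+2x)^3s^3E\{\epsilon^2w(s\epsilon)\}.$$
By convexity, $w(s\epsilon)\le sw(\epsilon)+(1-s)w(0)$. Therefore
$$h^\top\Omega_\theta h\le(1+2x)^3s^3\{1-(1-s)\Delta\}\,h^\top\Omega_{\rm LS}h.$$
Finally,
$$(1+2x)^3s^3=\Big(1+\frac{4x^2}{1+4x}\Big)^{3/2}\le\exp\Big(\frac{6x^2}{1+4x}\Big),\qquad 
1-s\ge\frac{1-s^2}2=\frac{2x}{1+4x}.$$
Combining these inequalities gives the stated bound. ∎
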